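\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Degenerate parabolic equations with a one-sided drift bound]{Null controllability of one dimensional degenerate parabolic equations under a one-sided bound on the first order term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{35K65, 93B05, 93B07}
\keywords{degenerate parabolic equations, singular drift, null controllability, nodal domains}

\begin{abstract}
We study $y_t-(a(x)y_x)_x+gy+Gy_x=h1_\omega$ on $(0,1)$, where $a$ is bounded, measurable and may degenerate at $0$. The coefficient $g$ is bounded, $G$ is bounded away from $x=0$, and both may depend on $(x,t,y,y_x)$. With the boundary condition at $0$ understood by exhaustion, we prove that bounded data can be driven to zero in any time if $G\le -aw'/w$ for a weight $w>0$ such that $w$ and $1/(aw)$ are integrable. The small-time cost is at most $e^{C/T^3}$, however negative $G$ is to the left of $\omega$, and the exponent $3$ is optimal in this class. If $1/a$ is integrable, $0\notin\overline\omega$ and $\beta\ge0$ is locally bounded, then all such equations with $G\le\beta(x)$ are null controllable if and only if $\exp(\int_x^1\beta/a)$ is integrable. For $a=x^\alpha$, $0\le\alpha<2$, and $\beta=\mu x^{\alpha-1}$, the exact condition is $\mu<1$. For these $a$ we also treat $L^2$ data and the usual weak solutions when $|G|\le Cx^\nu$ with $\nu>\alpha-1$.
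\end{abstract}
\maketitle

\section{Introduction and main results}

Let $T>0$, $Q=(0,1)\times(0,T)$, and let $\omega\subset(0,1)$ be a non-empty open set. We ask how large the first order term of the system
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+f(x,t,y,y_x)=h1_\omega&\text{in }Q,\\[2pt]
y(1,t)=0\quad\text{and}\quad
\left\{\begin{array}{ll}y(0,t)=0&\text{in case (D)},\\ (ay_x)(0,t)=0&\text{in case (N)},\end{array}\right.&t\in(0,T),\\[8pt]
y(x,0)=y_0(x)&\text{in }(0,1)
\end{array}\right.
\end{equation}
may be before null controllability is lost. All functions are real valued. Throughout, the diffusion coefficient satisfies
\begin{equation}\label{Ha}
a\in L^\infty(0,1),\qquad \operatorname*{ess\,inf}_{(\eps,1)}a>0\quad\text{for every }\eps\in(0,1).
\end{equation}
The degeneracy is \emph{weak} if $1/a\in L^1(0,1)$ and \emph{strong} otherwise. It is customary to impose (D) in the first case and (N) in the second. The energy space is
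\[
H^1_a=\{u\in L^2(0,1)\cap H^1_{\rm loc}(0,1]:\ \sqrt a\,u_x\in L^2(0,1),\ u(1)=0\},
\]
with the additional condition $u(0)=0$ when the degeneracy is weak and (D) is imposed.

Equations without first order term were treated in \cite{CMV} for $a=x^\alpha$, $0\le\alpha<2$, and in \cite{ACF} for a class of coefficients with $xa'\le Ka$, $K<2$. Time independent drifts appear in \cite{CFR}, and time independent measurable coefficients in \cite{AE,MRR,BLR}. For $f=gy+Gy_x$ with $G$ depending on time, the closest results we know are the following.
\begin{itemize}
\item Flores and de Teresa \cite{FT2} consider semilinear equations with $a$ as in \cite{ACF} and $|G|\le Cx$. Their theorem is our starting point.
\item For $a=x^\alpha$, the condition $|G|\le Cx^{\alpha/2}$ suffices; see \cite{FT1} for linear and \cite{XZN} for semilinear equations.
\item For $a=x^\alpha$, a bounded convection term is allowed in \cite{WD} if $\alpha<1/2$ (in conservative form). It is allowed in \cite{WZDL} if $\alpha<1$ and $G_x,G_{xx},G_t$ are also bounded.
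\end{itemize}
These results rest on Carleman estimates and require a bound on $|G|$. We show that near the degenerate point only an upper bound on $G$ matters, and that the threshold is of size $a(x)/x$.

\medskip
\noindent\textbf{Assumptions A.} \emph{The function $f(x,t,r,p)$ is continuous in $(r,p)$ for almost every $(x,t)$, and
\[
f(x,t,r,p)=g(x,t,r,p)\,r+G(x,t,r,p)\,p
\]
with Borel functions $g$ and $G$. There are $M\ge0$ and $x_1\in\omega$ such that:}
\begin{enumerate}
\item[a)] \emph{$|g|\le M$ everywhere, and $|G|\le M$ for $x\ge x_1$;}
\item[b)] \emph{$G$ is bounded on $[\eps,1]\times[0,T]\times[-R,R]\times\R$ for all $\eps,R>0$.}
\end{enumerate}

\medskip
A positive, locally Lipschitz function $w$ on $(0,1]$ is an \emph{admissible weight} if $w$ and $1/(aw)$ belong to $L^1(0,1)$. Our condition on the first order term is
\begin{equation}\label{HG}
G(x,t,r,p)\le-\frac{a(x)w'(x)}{w(x)}\qquad\text{for a.e. }x<x_1\text{ and all }(t,r,p).
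\end{equation}

For such singular terms the energy method in $H_a^1$ need not apply. We therefore work with bounded data and define the boundary condition at $0$ by exhaustion. Let $(P_\eps)$ be problem \eqref{e1} on $(\eps,1)$, with (D) or (N) imposed at $x=\eps$. This problem is uniformly parabolic. Its \emph{energy solutions} are the weak solutions in
\[
\mathcal U_\eps=C([0,T];L^2(\eps,1))\cap L^2(0,T;H^1(\eps,1)).
\]
A \emph{local solution} of \eqref{e1} is a function $y\in L^\infty(Q)$ that belongs to every $\mathcal U_\eps$ and satisfies the equation, the initial condition and the condition at $x=1$. It is a \emph{solution} if, moreover, it is the limit in every $\mathcal U_\eps$ of uniformly bounded energy solutions of problems $(P_{\eps_n})$, where $\eps_n\to0$ and the controls converge to $h$ weakly in $L^2$. We say that \eqref{e1} is \emph{null controllable} if for every $y_0\in L^\infty(0,1)$ there are $h\in L^2(\omega\times(0,T))$ and a solution with $y(T)=0$. Uniqueness of solutions is not claimed in this generality.

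\begin{theorem}\label{T1}
Suppose that Assumptions A hold and that \eqref{HG} holds for an admissible weight $w$. Then \eqref{e1} is null controllable for every $T>0$, both in case \textup{(D)} and in case \textup{(N)}. The control and the solution can be chosen so that
\begin{equation}\label{cost}
\|y\|_{L^\infty}+\|h\|_{L^2}\le e^{C(1+T^{-3})}\|y_0\|_{L^\infty},
\end{equation}
where $C$ depends only on $a,w,M,\omega$ and $x_1$. The same holds, with the same $C$, for the energy solutions of every $(P_\eps)$ with $0<\eps<x_1$.
\end{theorem}

The constant does not depend on the bounds in b). For instance, if $a=x^\alpha$ with $0\le\alpha<2$, one constant serves for all $G$ that are nonpositive on $\{x<x_1\}$, however fast they grow as $x\to0$ or as $|y|\to\infty$.

To discuss sharpness, let $\beta\ge0$ be a Borel function that is bounded on every $[\eps,1]$, and put
\[
w_\beta(x)=\exp\Big(\int_x^1\frac\beta a\Big),\qquad
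I(a,\beta)=\int_0^1\frac1{a(x)w_\beta(x)}\int_0^xw_\beta(x')\,dx'\,dx .
\]

\begin{theorem}\label{T2}
Let $0\notin\overline\omega$ and $T>0$.
\begin{enumerate}
\item[(i)] If $I(a,\beta)=\infty$, there is $c=c(x)$ with $|c|=\beta$ such that, for $f=c(x)p$ and $y_0=1$, no local solution of \eqref{e1} vanishes at time $T$, whatever the control.
\item[(ii)] Suppose that $1/a\in L^1(0,1)$, or that $a\ge c_0x^K$ with $c_0>0$, $K<2$ and $x\beta(x)/a(x)$ has a limit in $[0,\infty]$ as $x\to0$. Then \eqref{e1} is null controllable for every $f$ satisfying Assumptions A and $G\le\beta$ if and only if
\begin{equation}\label{crit}
\int_0^1\exp\Big(\int_x^1\frac\beta a\Big)\,dx<\infty .
\end{equation}
The same equivalence holds with $|G|\le\beta$ in place of $G\le\beta$.
\end{enumerate}
\end{theorem}

Thus in the weakly degenerate case \eqref{crit} is necessary and sufficient, with no regularity of $a$ or $\beta$. For $a=x^\alpha$, $0\le\alpha<2$, and $\beta=\mu x^{\alpha-1}$, it reads $\mu<1$.

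\begin{remark}
Outside the cases in (ii) a logarithmic gap remains. With $m(x)=\int_0^xw_\beta$, the necessary condition in (i) is $\int_0^1m/(aw_\beta)<\infty$. Suppose that $m(1)<\infty$ and put $k=m\log^2(e^2m(1)/m)$, an increasing function. If $\int_0^1k/(aw_\beta)<\infty$, then $w=w_\beta/k$ is admissible and $-aw'/w\ge\beta$, so Theorem \ref{T1} applies.
\end{remark}

When the energy method does apply, we obtain the usual formulation.

\begin{theorem}\label{T3}
Suppose that $1/a\in L^1(0,1)$, or that $a\ge c_0x^K$ with $c_0>0$, $K<2$ and we are in case \textup{(N)}. In addition to the hypotheses of Theorem \ref{T1}, let $|G|\le\gamma(x)$, where $\gamma$ is bounded on every $[\eps,1]$ and, for some $\vartheta<1$ and $C_1\geq 0$,
\begin{equation}\label{form}
\int_0^1\frac{\gamma^2}{a}u^2\le\vartheta\int_0^1au_x^2+C_1\int_0^1u^2\qquad\text{for all }u\in H^1_a .
\end{equation}
Then for every $y_0\in L^2(0,1)$ there are a control $h$ and a weak solution $y\in C([0,T];L^2(0,1))\cap L^2(0,T;H^1_a)$ of \eqref{e1} with $y(T)=0$ and $\|h\|_{L^2}\le C\|y_0\|_{L^2}$, where $C$ is independent of $y_0$.

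Suitable $w$ and $\gamma$ exist in each of the following cases:
\begin{enumerate}
\item[(a)] $a\ge c_0x^K$ with $K<2$, and $|G|\le C\sqrt a$;
\item[(b)] $1/a\in L^1(0,1)$, and $G$ is bounded;
\item[(c)] $a=x^\alpha$ with $0\le\alpha<2$ and the customary boundary condition, and $|G|\le Cx^\nu$ with $\nu>\alpha-1$.
\end{enumerate}
\end{theorem}

The hypotheses of \cite{FT2} give $a\ge a(1)x^K$ and $|G|\le Cx\le C'\sqrt a$. Hence (a) contains the main theorem of that paper (we read its assumption d) as $f=gr+Gp$ with $g$ bounded, which is how its proof uses it). Case (b) removes the regularity assumed in \cite{WZDL}. Case (c) lowers the exponent $\alpha/2$ of \cite{FT1,XZN} to any exponent above $\alpha-1$. By Theorem \ref{T2}, this fails at $\nu=\alpha-1$ with $C=1$.

For the heat equation with a bounded drift, the small-time cost is at most $e^{C/T}$, with $C$ depending on the size of the drift \cite{DFGZ}. Bounds that are uniform for large constant drifts are the subject of the Coron--Guerrero problem \cite{CG,KL}. When the drift may depend on $(x,t)$, the price of uniformity is exactly the exponent in \eqref{cost}.

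\begin{theorem}\label{T4}
Let $a=1$ and $\omega=(7/8,1)$, in case \textup{(D)}. There is $\kappa>0$ with the following property. For every sufficiently small $T$ there are a bounded function $c(x,t)\le0$, vanishing for $x>3/4$, and a datum with $\|y_0\|_{L^\infty}\le1$, such that every null control for $f=c(x,t)p$ satisfies $\|h\|_{L^2}\ge e^{\kappa/T^3}$.
\end{theorem}

Our proof of Theorem \ref{T1} uses no Carleman estimate. Condition \eqref{HG} compares the operator with $w^{-1}\partial_x(aw\,\partial_x)$, for which $0$ is a regular point in the sense of Feller \cite{Fe}. For the adjoint equation we prove that one among $N$ disjoint nodal domains loses mass at rate $N^2$. We also prove that a source can make the boundary flux change sign $N$ times at cost $e^{CN}$. Both facts need only the one-sided bound, and together they give observability.

Several ingredients are borrowed. The tracing of nodal domains goes back to Sturm; see \cite{Ma,An}. Determinants of transition kernels come from \cite{KM}, and the choice of a maximal minor from \cite{GT}. The final summation is Miller's form \cite{Mi} of the Lebeau--Robbiano method \cite{LR}. The fixed point scheme is the one used in \cite{DFGZ,FT2}. For the non-degenerate heat equation, determinants and nodal intervals were recently used in control problems by Zhu \cite{Zh} and by L\"u and Wang \cite{LW}, respectively.

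Section \ref{s2} treats the linear problem. Section \ref{s3} proves Theorems \ref{T1} and \ref{T3}, and Section \ref{s4} proves Theorems \ref{T2} and \ref{T4}. Standard facts on uniformly parabolic equations (existence, regularity, maximum principles and Caccioppoli's inequality) are used freely; see \cite{LSU}.

\section{Linear problem}\label{s2}

The aim of this section is the following uniform result.

\begin{theorem}\label{Tlin}
Let $w$ be admissible, $x_1\in\omega$, $0<\eps<x_1$ and $0<T\le1$. Let $b,c\in L^\infty((\eps,1)\times(0,T))$ satisfy
\[
|b|\le M,\qquad c\le-aw'/w\ \text{ for }x<x_1,\qquad |c|\le M\ \text{ for }x>x_1 .
\]
For every $y_0\in L^\infty(\eps,1)$ there is a control $h$ such that the energy solution of $(P_\eps)$ with $f=br+cp$ satisfies
\[
y(T)=0,\qquad \|y\|_{L^\infty}+\|h\|_{L^2}\le e^{C/T^3}\|y_0\|_{L^\infty}.
\]
The constant $C$ depends only on $a,w,M,\omega$ and $x_1$.
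\end{theorem}

Until Subsection \ref{ss23} we work with smooth coefficients on a compact interval. We write it as $[0,1]$, but its length plays no role. Thus $a,w$ are smooth and positive on $[0,1]$, $b,c$ are smooth on $[0,1]\times[0,T]$, $T\le1$, and $\ell\ge1$ is a number such that
\begin{equation}\label{smooth}
\int_0^1\Big(w+\frac1{aw}\Big)\le\ell,\qquad 0\le b\le\ell^2,\qquad c\le-\frac{aw'}{w}.
\end{equation}
We consider smooth solutions of the time-reversed adjoint equation with an \emph{influx} $\sigma$:
\begin{equation}\label{adj}
u_t=(au_x+cu)_x-bu,\qquad (au_x+cu)(0,t)=-\sigma(t),\qquad u(1,t)=0 .
\end{equation}
The \emph{outflux} is $F_u(t)=-(au_x)(1,t)$. We write $\|\cdot\|_1$ for the $L^1$ norm.

\begin{theorem}\label{Tobs}
There is an absolute constant $C_0$ such that, under \eqref{smooth}, every smooth solution $v$ of \eqref{adj} with $\sigma=0$ satisfies
\[
\|v(T)\|_1\le e^{C_0\ell^6/T^3}\int_0^T|F_v|\,dt .
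\]
\end{theorem}

\subsection{Estimates for nodal domains and fluxes}

Let $u$ solve \eqref{adj} on a closed rectangle $\mathcal R=[0,1]\times[t_0,t_2]$. A \emph{nodal domain} is a connected component of $\{u\ne0\}\cap\mathcal R$. It is relatively open and path connected. A \emph{cluster} is any union $D$ of nodal domains. We put
\[
D(t)=\{x:(x,t)\in D\},\qquad u_D=|u|1_D,\qquad m_D(t)=\int_0^1u_D(x,t)\,dx .
\]
Let $E_D$ be the relatively open set of times at which $F_u(t)\neq0$ and $D(t)$ contains an interval $(x,1)$. A segment that joins a point of $D$ to a point outside $D$ contains a zero of $u$. Hence $u_D$ is Lipschitz, and its derivatives are $1_D\operatorname{sgn}(u)$ times those of $u$ almost everywhere.

\begin{lemma}\label{L1}
For almost every $t$ and every nonnegative $\phi\in C^1[0,1]$,
\begin{equation}\label{sub}
\begin{split}
\int_0^1\phi\,\partial_tu_D\le{}&-\int_0^1(a\,\partial_xu_D+cu_D)\phi'\\
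&+|\sigma(t)|1_D(0,t)\phi(0)-|F_u(t)|1_{E_D}(t)\phi(1).
\end{split}
\end{equation}
Consequently, for $t<t'$,
\begin{equation}\label{mass}
m_D(t')+\int_{E_D\cap(t,t')}|F_u|\le m_D(t)+\int_t^{t'}|\sigma(s)|1_D(0,s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
The set $D(t)$ is a countable union of components of $\{u(\cdot,t)\ne0\}$. On each of them, multiply the equation by $\operatorname{sgn}(u)\phi$ and integrate by parts. An endpoint at which $u$ vanishes gives a nonpositive boundary term, because $|u|$ does not increase towards it to first order. At $x=1$ this term equals $-|F_u|\phi(1)$. If $0\in D(t)$, the term at $0$ is at most $|\sigma|\phi(0)$. Summing over the components and using $b\ge0$ gives \eqref{sub}. The choice $\phi=1$ gives \eqref{mass}.
\end{proof}

\begin{lemma}\label{L2}
Let $\sigma=0$ on $[t_0,t_0+\tau]\subset[t_0,t_2]$, and let $D_1,\dots,D_N$ be pairwise disjoint clusters. Then
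\[
\min_km_{D_k}(t_0+\tau)\le\exp\Big(\frac N2-\frac{N^2\tau}{2\ell^2}\Big)\|u(t_0)\|_1 .
\]
\end{lemma}

\begin{proof}
Put $\kappa=N/\ell$ and solve
\[
Z'=-\frac{\kappa P}{aw},\qquad P'=-\kappa wZ,\qquad Z(1)=P(1)=1 .
\]
Both functions are decreasing. Gronwall's lemma, applied to $\max(Z,P)$, gives $1\le Z,P\le e^{N}$. For a cluster $D$ let $U(x,t)=\int_0^xu_D$, and set
\begin{gather*}
H(t)=\int_0^1\!\!\int_0^1u_D(x,t)u_D(x',t)Z(\max(x,x'))\,dx\,dx',\\
\mathcal E(t)=\int_0^1\frac{P}{w}\,u_D^2,\qquad \delta_D(t)=\int_{D(t)}\frac{-P'}{P}.
\end{gather*}
Then $m_D^2\le H\le e^Nm_D^2$ and
\[
H=2\int_0^1u_DUZ=U(1,t)^2+\int_0^1U^2|Z'| .
\]

We have $H'=2\int\phi\,\partial_tu_D$ with $\phi(x)=\int u_D(x',t)Z(\max(x,x'))\,dx'$, and $\phi'=UZ'\le0$. The bound on $c$ gives $a\,\partial_xu_D+cu_D\le aw(u_D/w)_x$. Therefore, by \eqref{sub}, for almost every $t\in(t_0,t_0+\tau)$,
\[
H'\le2\kappa\int_0^1\Big(\frac{u_D}w\Big)_xUP
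=-2\kappa\int_0^1\frac{u_D}{w}\,(u_DP+UP')=\kappa^2H-2\kappa\mathcal E .
\]
There are no boundary terms, since $U(0,t)=u_D(1,t)=0$.

By the Cauchy--Schwarz inequality, $U(x,t)^2\le\mathcal E\int_{D(t)\cap(0,x)}w/P$. Fubini's theorem then gives
\[
H\le\mathcal E\int_{D(t)}\frac wP\Big(1+\int_x^1|Z'|\Big)dx=\mathcal E\int_{D(t)}\frac{wZ}P=\frac{\mathcal E\,\delta_D}{\kappa}.
\]
Since $1/\delta\ge2-\delta$ for $\delta>0$, and $H=0$ when $\delta_D=0$, we obtain
\[
H'\le\kappa^2(2\delta_D-3)H .
\]
The clusters are disjoint, so $\sum_k\delta_{D_k}(t)\le\log P(0)\le N$. One of them therefore satisfies $\int_{t_0}^{t_0+\tau}\delta_{D_k}\le\tau$. For this cluster $H(t_0+\tau)\le e^{-\kappa^2\tau}H(t_0)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{L3}
Let $0<\Delta\le1$. Let $\psi$ solve \eqref{adj} with $\psi(t_*)=0$ and an influx $\sigma\in C_c^\infty(t_*,t_*+\Delta/2)$ such that $\sigma\ge0$ and $\int\sigma=1$. Then $F_\psi\ge0$, its total integral is at most $1$, and
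\[
\int_{t_*}^{t_*+\Delta}F_\psi\ge e^{-13\ell^2/\Delta}.
\]
\end{lemma}

\begin{proof}
Take $t_*=0$. By the maximum principle $\psi\ge0$, so $F_\psi\ge0$. By \eqref{mass}, $\int F_\psi\le1$ and $\|\psi(t)\|_1\le1$. Put $\kappa=4\ell/\Delta$ and $\lambda=\kappa^2-\ell^2$, and solve
\[
Y'=\frac{\kappa P}{aw},\qquad P'=\kappa wY,\qquad Y(0)=1,\quad P(0)=0 .
\]
Then $1\le Y\le e^{\kappa\ell}$, $Y'\ge0$ and $Y'(0)=0$. By \eqref{smooth},
\[
(aY')'-cY'-bY\ge w^{-1}(awY')'-\ell^2Y=\lambda Y .
\]
Hence $H=\int_0^1\psi Y$ satisfies $H'\ge\lambda H+\sigma-Y(1)F_\psi$. Multiply by $e^{-\lambda t}$, integrate over $(0,\Delta)$ and use $H(\Delta)\le Y(1)$. This gives
\[
\int_0^\Delta F_\psi\ge e^{-\kappa\ell-\lambda\Delta/2}-e^{-\lambda\Delta}.
\]
Since $\kappa\ell=4\ell^2/\Delta$ and $7\ell^2/\Delta\le\lambda\Delta/2\le8\ell^2/\Delta$, the right hand side is at least $\frac12e^{-12\ell^2/\Delta}$.
\end{proof}

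\begin{lemma}\label{L4}
Let $N\ge1$ and $(t_1,t_1+\tau)\subset(0,T)$. There are $\sigma\in C_c^\infty(t_1,t_1+\tau)$ and disjoint open intervals $I_0<\dots<I_N$ in $(t_1,t_1+\tau)$ such that the solution $\psi$ of \eqref{adj} vanishing for $t\le t_1$ satisfies
\[
\int_{I_k}F_\psi=(-1)^k\quad(0\le k\le N),\qquad \|\sigma\|_1\le e^{54\ell^2N/\tau}.
\]
\end{lemma}

\begin{proof}
Divide $(t_1,t_1+\tau)$ into consecutive intervals $J_1,\dots,J_{2N}$ of length $\Delta=\tau/(2N)$. For each $J_k$ choose $\sigma_k,\psi_k$ as in Lemma \ref{L3}, with $\psi_k=0$ before $J_k$. The matrix $A_{jk}=\int_{J_j}F_{\psi_k}$ is lower triangular. Its diagonal entries are at least $\eta=e^{-26\ell^2N/\tau}$, and its columns have $\ell^1$ norm at most $1$.

Let $d_n$ be the largest absolute value of a minor of order $n$. Then $0<d_n\le1$ and $d_{2N}\ge\eta^{2N}$. Hence $d_n/d_{n-1}\ge\eta^2$ for some $n$ with $N<n\le2N$. Let $B$ be a submatrix of order $n$ with $|\det B|=d_n$. By Cramer's rule, the entries of $B^{-1}$ have modulus at most $\eta^{-2}$.

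Solve $B\theta=(1,-1,1,\dots)$ and let $\sigma=\sum\theta_k\sigma_k$, where the sum runs over the columns of $B$. Then $\|\sigma\|_1\le4N^2\eta^{-2}\le e^{54\ell^2N/\tau}$. The first $N+1$ rows of $B$ provide the intervals $I_k$.
\end{proof}

\subsection{Proof of Theorem \ref{Tobs}}

We use the following consequence of the Jordan curve theorem: two paths in a closed rectangle must meet if their endpoints alternate along its boundary. In particular, a path from the left side to the right side meets every path from the bottom to the top.

\smallskip
\noindent\emph{Step 1. An interpolation inequality.} Let $t_1=t_0+\tau$ and $t_2=t_0+2\tau$ with $0\le t_0<t_2\le T$, and let $N\ge1$. We claim that
\begin{equation}\label{interp}
\|v(t_2)\|_1\le e^{56\ell^2N/\tau}\Big(\int_{t_1}^{t_2}|F_v|+e^{-N^2\tau/(2\ell^2)}\|v(t_0)\|_1\Big).
\end{equation}
Put $\rho=e^{N/2-N^2\tau/(2\ell^2)}\|v(t_0)\|_1$ and fix any $\theta>\rho+\int_{t_1}^{t_2}|F_v|$. Take $\sigma,\psi,I_k$ from Lemma \ref{L4} and let $S=\theta\|\sigma\|_1$. Since $2e^{N/2}\le e^{2N}$, it suffices to show that $\|v(t_2)\|_1\le2S$.

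Suppose the contrary. Consider $u=v+\theta\psi$ on $\mathcal R=[0,1]\times[t_0,t_2]$, whose influx is $\theta\sigma$. By \eqref{mass}, $\|\theta\psi(t_2)\|_1\le S$, so $\|u(t_2)\|_1>S$. Again by \eqref{mass}, the nodal domains of $u$ that miss the bottom of $\mathcal R$ have total mass at most $S$ at time $t_2$. Hence some nodal domain $D^*$ meets both the top and the bottom.

For $t\in(t_1,t_2)$ with $F_u(t)\ne0$, let $D^t$ be the nodal domain that contains $(x,t)$ for all $x<1$ close to $1$. The sign of $u$ on $D^t$ is that of $F_u(t)$, and $D^t\cup\{(1,t)\}$ is path connected. These domains have two properties.
\begin{enumerate}
\item[(1)] \emph{If $D^t\ne D^*$, then $D^t$ misses the left side. Every $D^t$ meets the bottom.} Indeed, a path from the left side to $(1,t)$ through $D^t$ would meet $D^*$. A domain that misses both the left side and the bottom would have zero mass at all times, by \eqref{mass}.
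\item[(2)] \emph{If $t<t'<t''$ and $F_u(t),F_u(t'),F_u(t'')$ alternate in sign, then $D^t\ne D^{t''}$.} Otherwise a path from $(1,t)$ to $(1,t'')$ through $D^t$ would meet a path from $(1,t')$ to the bottom through $D^{t'}$.
\end{enumerate}
Define the clusters
\[
D_k=\bigcup\{D^t:\ t\in I_k,\ (-1)^kF_u(t)>0\},\qquad 0\le k\le N .
\]
They are non-empty, because
\[
(-1)^k\int_{I_k}F_u\ge\theta-\int_{t_1}^{t_2}|F_v|>\rho .
\]
They are pairwise disjoint: by sign when the indices have different parity, and by (2) otherwise. So at least $N$ of them do not contain $D^*$. By (1) these miss the left side, and \eqref{mass} gives
\[
m_{D_k}(t_1)\ge\int_{I_k}\big((-1)^kF_u\big)^+>\rho .
\]
This contradicts Lemma \ref{L2}, since $u=v$ and the influx vanishes on $[t_0,t_1]$. Thus \eqref{interp} holds.

\smallskip
\noindent\emph{Step 2. Summation.} For $j\ge0$ put
\[
T_j=2^{-j}T,\qquad\tau_j=2^{-j-2}T,\qquad N_j=4^j\lceil896\,\ell^4\tau_0^{-2}\rceil,\qquad A_j=56\ell^2N_j/\tau_j .
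\]
Then $N_j^2\tau_j/(2\ell^2)\ge8A_j=A_{j+1}$. Inequality \eqref{interp} on $[T_{j+1},T_j]$ gives
\[
e^{-A_j}\|v(T_j)\|_1-e^{-A_{j+1}}\|v(T_{j+1})\|_1\le\int_{T_{j+1}}^{T_j}|F_v| .
\]
Sum over $j$. Since $\|v(T_j)\|_1$ is bounded, $A_j\to\infty$ and $A_0\le C_0\ell^6/T^3$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{Tlin}}\label{ss23}

We first deduce a boundary controllability result, still for smooth coefficients. The Dirichlet case is reduced to the Neumann case by a Doob transform, which only makes the drift more negative.

\begin{proposition}\label{P1}
Assume \eqref{smooth}, let $y_0\in L^\infty(0,1)$, and choose \textup{(D)} or \textup{(N)} at $x=0$. There is a bounded function $y$ that is an energy solution of
\[
y_t-(ay_x)_x+by+cy_x=0,\qquad y(0)=y_0
\]
on $(0,x')\times(0,T)$ for every $x'<1$, satisfies the chosen condition at $0$, and has
\[
y(T)=0,\qquad\|y\|_{L^\infty}\le e^{C_0\ell^6/T^3}\|y_0\|_{L^\infty}.
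\]
\end{proposition}

\begin{proof}
\emph{Case \textup{(N)}.} For $k\in L^\infty(0,T)$ let $y$ be the solution with $y(1,t)=k(t)$, obtained by approximating the data boundedly almost everywhere by smooth ones. Its modulus is at most $\max(\|y_0\|_{L^\infty},\|k\|_{L^\infty})$. Let $v$ solve \eqref{adj} with $\sigma=0$, with $v(0)\in C_c^\infty(0,1)$, and with $b,c$ evaluated at time $T-t$. Integration by parts gives
\[
\int_0^1y(T)v(0)=\int_0^1y_0\,v(T)+\int_0^Tk(t)F_v(T-t)\,dt .
\]
By Theorem \ref{Tobs}, the functional $F_v(T-\cdot)\mapsto-\int y_0v(T)$ is well defined on a subspace of $L^1(0,T)$, with norm at most $e^{C_0\ell^6/T^3}\|y_0\|_{L^\infty}$. A Hahn--Banach extension is represented by some $k\in L^\infty(0,T)$. For this $k$ we have $y(T)=0$.

\emph{Case \textup{(D)}.} Let $\phi$ be the bounded solution of
\[
\phi_t-(a\phi_x)_x+c\phi_x=0,\qquad\phi(0,t)=0,\quad\phi(1,t)=1,\quad\phi(x,0)=1 .
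\]
It is smooth except at the corner $(0,0)$, and $0<\phi\le1$ for $x>0$. Moreover $\phi_x\ge0$. To see this, approximate the initial datum by smooth nondecreasing functions equal to $0$ near $0$ and to $1$ near $1$. The $x$-derivative of the corresponding solution is nonnegative on the parabolic boundary, and the maximum principle applies to it.

The function $\phi z$ solves our equation exactly when $z$ solves the same equation with $c$ replaced by
\[
\tilde c=c-2a\phi_x/\phi\le c .
\]
On $[\delta,1]$, the coefficient $\tilde c$ is smooth and \eqref{smooth} holds with the same $\ell$. Case (N) provides functions $z_\delta$ on $(\delta,1)$ with $z_\delta(0)=y_0$, $z_\delta(T)=0$ and the stated bound.

By local energy estimates, a subsequence of $\phi z_\delta$ converges as $\delta\to0$ to a solution $y$ with $y(0)=y_0$, $y(T)=0$ and $|y|\le e^{C_0\ell^6/T^3}\|y_0\|_{L^\infty}\phi$. In particular $y$ vanishes continuously at $x=0$ for $t>0$. Caccioppoli's inequality up to that boundary shows that $y$ is an energy solution there.
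\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlin}]
We return to the coefficients of the theorem. Replacing $y$ by $e^{-Mt}y$, we may assume that $0\le b\le2M$. Redefine $w$ on $[x_1,1]$ so that $-aw'/w=M$ there. Then $c/a\le q:=-w'/w$ on $(\eps,1)$. Choose $x_1<x_2<x_3$ with $[x_1,x_3]\subset\omega$.

Extend $a,b,q,c/a$ by reflection and mollify them with the same product kernel, obtaining $a_n,b_n,q_n,(c/a)_n$. Put $c_n=a_n(c/a)_n$ and $w_n=w(1)\exp(\int_x^1q_n)$. Then $c_n\le-a_nw_n'/w_n$, the coefficients converge boundedly almost everywhere, and $w_n\to w$ uniformly on $[\eps,1]$. For large $n$, therefore, \eqref{smooth} holds on $[\eps,x_3]$ with an $\ell$ that depends only on $a,w,M,x_1$.

On $[x_2,1]$ we have $|c_n|/a_n\le M_1:=M\|1/a\|_{L^\infty(x_1,1)}$ for large $n$. After the reflection $x\mapsto-x$, condition \eqref{smooth} holds on this interval too, with the weight $e^{-M_1x}$.

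Proposition \ref{P1} now gives a solution $y^L$ on $(\eps,x_3)$ with the prescribed condition at $\eps$, and a solution $y^R$ on $(x_2,1)$ vanishing at $x=1$. Both start from $y_0$, vanish at time $T$, and are bounded by $e^{C/T^3}\|y_0\|_{L^\infty}$.

Fix a nonnegative, nonzero $\zeta\in C_c^\infty(x_2,x_3)$ and define $\chi$ by $\chi(\eps)=1$ and $a_n\chi'=-\zeta/\int(\zeta/a_n)$. Then $y_n=\chi y^L+(1-\chi)y^R$ solves the mollified problem with the control
\[
h_n=-(a_n\chi')'z-2a_n\chi'z_x+c_n\chi'z,\qquad z=y^L-y^R .
\]
Caccioppoli's inequality near $\operatorname{supp}\zeta$ involves only the bounds of $a$, $1/a$, $b$ and $c$ on $[x_1,1]$. It gives $\|h_n\|_{L^2}\le C\|z\|_{L^\infty}$. So $(y_n,h_n)$ satisfies the required estimate.

For fixed $\eps$, the functions $y_n$ are bounded in $\mathcal U_\eps$. A weak limit of $(y_n,h_n)$ solves the original problem and has the same properties.
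\end{proof}

\section{Null controllability of the semilinear equation}\label{s3}

\begin{proof}[Proof of Theorem \ref{T1}]
We may assume $T\le1$, since a solution that has reached zero can be continued by zero. Let $R=e^{C/T^3}\|y_0\|_{L^\infty}$, with $C$ as in Theorem \ref{Tlin}.

\smallskip
\noindent\emph{Step 1. The problem $(P_\eps)$.} In $g$ and $G$, replace $r$ by its projection onto $[-R-1,R+1]$. Then convolve in $(r,p)$ with a nonnegative mollifier $\varrho_n$ supported in the ball of radius $1/n$. The resulting functions $g_n,G_n$ are continuous in $(r,p)$, are bounded on $\{x>\eps\}$ uniformly in $n$, and satisfy a) and \eqref{HG}. For $|r|\le R$, the function $f_n=g_nr+G_np$ differs from $\varrho_n*f$ by $O(1/n)$. Hence, for almost every $(x,t)$,
\begin{equation}\label{fn}
f_n(x,t,r_n,p_n)\to f(x,t,r,p)\quad\text{if }(r_n,p_n)\to(r,p)\text{ and }|r_n|\le R .
\end{equation}

Let $X=L^2(0,T;H^1(\eps,1))$. Let $\mathcal K$ be the set of energy solutions of $y_t-(ay_x)_x=\Phi$, with the initial and boundary conditions of $(P_\eps)$, for which $\|\Phi\|_{L^2}\le A$. This set is convex. It is compact in $L^2$ by the Aubin--Lions lemma. It is then compact in $\mathcal U_\eps$, and so in $X$, because any two of its elements satisfy
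\begin{equation}\label{diff}
\sup_t\|y(t)-\tilde y(t)\|_{L^2}^2+\iint a\,(y_x-\tilde y_x)^2\le6A\|y-\tilde y\|_{L^2}.
\end{equation}

For $z\in\mathcal K$, consider the linear problem with $b=g_n(\cdot,z,z_x)$ and $c=G_n(\cdot,z,z_x)$. Let $\Lambda(z)$ be the set of its solutions $y$ for which $y(T)=0$ and $\|y\|_{L^\infty}+\|h\|_{L^2}\le R$. This set is convex, and it is non-empty by Theorem \ref{Tlin}. By the energy estimate it lies in $\mathcal K$ if $A$ is large, with $A$ independent of $z$ and $n$.

The graph of $\Lambda$ is closed. Indeed, if $z_j\to z$ in $X$, then along a subsequence the coefficients converge boundedly almost everywhere and the controls converge weakly. The Kakutani--Fan--Glicksberg theorem gives a fixed point $y_n$, with a control $h_n$.

Along a subsequence, $y_n$ converges in $\mathcal U_\eps$, $(y_n,\partial_xy_n)$ converges almost everywhere, and $h_n$ converges weakly. By \eqref{fn}, the limit $(y_\eps,h_\eps)$ solves $(P_\eps)$. It satisfies $y_\eps(T)=0$ and $\|y_\eps\|_{L^\infty}+\|h_\eps\|_{L^2}\le R$.

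\smallskip
\noindent\emph{Step 2. The limit $\eps\to0$.} Fix $\delta>0$. By b), the bound $|y_\eps|\le R$ and Caccioppoli's inequality, $\partial_xy_\eps$ is bounded in $L^2((\delta,1)\times(0,T))$ for $\eps<\delta/2$. So is $f(\cdot,y_\eps,\partial_xy_\eps)$. The Aubin--Lions lemma and \eqref{diff}, localized by a cut-off in $x$, show that $y_\eps$ is relatively compact in every $\mathcal U_\delta$.

A diagonal subsequence converges in every $\mathcal U_\delta$, and its controls converge weakly. By the continuity of $f$, the limit is a solution of \eqref{e1}. It vanishes at time $T$ and satisfies \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Under either assumption on $a$ there is $\nu_0\in(0,1)$ with $\int_x^11/a\le Cx^{-\nu_0}$. Thus, if $u\in H^1(\eps,1)$ and $u(1)=0$,
\begin{equation}\label{sob}
u(x)^2\le Cx^{-\nu_0}\int_\eps^1au_x^2,\qquad\text{and so}\qquad\|u\|_{L^q(\eps,1)}^2\le C\int_\eps^1au_x^2
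\end{equation}
for a fixed $q\in(2,2/\nu_0)$. Extend the functions in the energy space of $(P_\eps)$ to $(0,\eps)$ by the constant $u(\eps)$, which is zero in case (D). The extension lies in $H_a^1$, and $\eps u(\eps)^2\le C\eps^{1-\nu_0}\int_\eps^1au_x^2$. Hence \eqref{form} holds on $(\eps,1)$ for small $\eps$, with a fixed $\vartheta'<1$. For $|c|\le\gamma$ it follows that
\begin{equation}\label{coer}
\Big|\int_\eps^1cu_xu\Big|\le\frac{1+\vartheta'}2\int_\eps^1au_x^2+\frac{C_1}2\int_\eps^1u^2 .
\end{equation}

On $(0,T/2)$ take $h=0$. The fixed point argument above, without control and without truncation, gives an energy solution $y_\eps$ of $(P_\eps)$. Regard it as the solution of a linear equation with $|b|\le M$ and $|c|\le\gamma$, and apply Nash's argument \cite{Na} to the adjoint equation.

The adjoint solutions satisfy $\|v(t)\|_1\le e^{Mt}\|v(0)\|_1$, by duality with the maximum principle. By \eqref{coer}, \eqref{sob} and H\"older's inequality, they also satisfy
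\[
\frac d{dt}\|v\|_{L^2}^2\le-c'\,\|v\|_{L^2}^{2+s}\|v\|_1^{-s}+C\|v\|_{L^2}^2
\]
with $c',s>0$ independent of $\eps$. Hence $\|v(T/2)\|_{L^2}\le C\|v(0)\|_1$. By duality, $\|y_\eps(T/2)\|_{L^\infty}\le C\|y_0\|_{L^2}$.

Now apply Theorem \ref{T1} to $(P_\eps)$ on $(T/2,T)$. We obtain $y_\eps(T)=0$ and $\|h_\eps\|_{L^2}\le C\|y_0\|_{L^2}$. By \eqref{coer}, the extensions of $y_\eps$ are bounded in $L^2(0,T;H^1_a)$. As in Step 2 above, a subsequence converges in every $\mathcal U_\delta$, with weakly convergent controls.

We pass to the limit in the weak formulation with test functions $\varphi\in H^1_a$. In case (D) it suffices to take $\varphi$ vanishing near $0$, since such functions are dense. The contribution of $(0,\delta)$ is small uniformly in $\eps$, because $\varphi$, $\sqrt a\,\varphi_x$ and $\gamma\varphi/\sqrt a$ belong to $L^2(0,1)$. By \eqref{form}, the limit has $y_t\in L^2(0,T;(H_a^1)')$. It is therefore continuous in $L^2(0,1)$, and it is the required weak solution.

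It remains to check (a)--(c), where $\gamma$ is the stated bound on $|G|$. In each case $\gamma/a\in L^1(0,1)$, so $w_\gamma$ is bounded above and below. Take $w=w_\gamma$ in (b). In (a) and (c) take $w=x^{-\mu}w_\gamma$ with $\max(K-1,0)<\mu<1$, where $K=\alpha$ in (c).

Inequality \eqref{form} is obvious in (a). In (b) and (c) we have $u(x)^2\le k(x)\int_0^1au_x^2$, where $k$ is a constant in (b) and $k=Cx^{1-\alpha}(1+|\log x|)$ in (c). In both cases $k\gamma^2/a$ is integrable. So \eqref{form} follows by splitting the integral at a small $\delta$.
\end{proof}

\section{Sharpness of the results}\label{s4}

\subsection{Proof of Theorem \ref{T2}}

(i) The assumption implies
\begin{equation}\label{div}
\int_0^1\frac{w_\beta}{a}=\infty .
\end{equation}
Otherwise $w_\beta$ and $1/(aw_\beta)$ would both be integrable, since $a$ is bounded and $w_\beta\ge1$, and $I(a,\beta)$ would be finite. Also, the integral defining $I(a,\beta)$ diverges on every interval $(0,\xi^+)$.

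We construct disjoint intervals $J_j=(\xi_j^-,\xi_j^+)$ inductively, with $\xi_1^+=\inf\omega$ and $\xi_{j+1}^+=\xi_j^-$. Given $\xi_j^+$, choose first $\xi_j\in(0,\xi_j^+)$ and then, using \eqref{div}, $\xi_j^-\in(0,\xi_j)$ such that
\[
\int_{\xi_j}^{\xi_j^+}\!\!\int_{\xi_j}^{x}\frac{w_\beta(x')}{a(x)w_\beta(x)}\,dx'dx\ge j,\qquad
\int_{\xi_j^-}^{\xi_j}\!\int_x^{\xi_j}\frac{w_\beta(x)}{a(x)w_\beta(x')}\,dx'dx\ge j .
\]
Let $c=-\beta$ on the intervals $(\xi_j^-,\xi_j)$ and $c=\beta$ elsewhere. On $J_j$ let $W$ solve
\[
(aW')'-cW'=1,\qquad W(\xi_j)=(aW')(\xi_j)=0 .
\]
Then $W\ge0$, and the two integrals above equal $W(\xi_j^+)$ and $W(\xi_j^-)$.

Let $y$ be a local solution with $y_0=1$. Both $1-y$ and $t+W$ solve the uncontrolled equation on $J_j\times(0,T)$. By the comparison principle,
\[
1-y(x,t)\le\frac{1+\|y\|_{L^\infty}}{j}\,\big(t+W(x)\big)\qquad\text{on }J_j\times[0,T].
\]
For large $j$ this gives $y(x,T)\ge1/2$ near $\xi_j$.

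(ii) If \eqref{crit} fails, then $I(a,\beta)=\infty$ and (i) applies. Suppose that \eqref{crit} holds. By Theorem \ref{T1}, it suffices to find an admissible $w$ with $-aw'/w\ge\beta$.

If $1/a\in L^1$, take $w=w_\beta$, which is admissible because $w_\beta\ge1$. In the other case let $\mu_0=\lim_{x\to0}x\beta/a$. Then \eqref{crit} forces $\mu_0\le1$, and $w_\beta=x^{-\mu_0+o(1)}$ as $x\to0$. If $\mu_0=1$, take $w=w_\beta$; then $1/(aw)\le Cx^{1-K+o(1)}$ is integrable. If $\mu_0<1$, take $w=x^{-\nu}w_\beta$ with $\nu\ge0$ and $K-1<\mu_0+\nu<1$. \qed

\subsection{Proof of Theorem \ref{T4}}

We build a travelling drift that lets essentially only finitely many parameters of the control pass through. Put $L=1/8$ and $\delta=L/64$. For large $V$, let $\tau=L/(16V)$ and
\[
\Phi(\xi)=V\operatorname{dist}(\xi,2\delta\mathbb Z),\qquad
c(x,t)=-\big(V+\Phi'(x+Vt)\big)1_{(1/4,3/4)}(x).
\]
Thus $0\le\Phi\le V\delta$, $|\Phi'|=V$ and $-2V\le c\le0$. Let $y$ be a controlled solution whose initial datum is supported in $[0,1/4]$ and satisfies $\|y_0\|_{L^\infty}\le1$.

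\smallskip
\noindent\emph{Step 1. The trace at $x=1/2$.} We claim that there is a space $\mathcal F\subset L^\infty(0,T)$, independent of $y_0$ and $h$, of dimension at most $m:=128\lceil T/\tau\rceil$, such that
\begin{equation}\label{gate}
\operatorname{dist}_{L^\infty}\big(y(\tfrac12,\cdot),\mathcal F\big)\le2Ve^{-V\delta/2}\|y\|_{L^\infty}.
\end{equation}
Fix $t_0\in\{0,\tau,2\tau,\dots\}$ and put $\xi_0=\frac12+Vt_0$. For $|\xi-\xi_0|<L$ and $t_0<t<\min(t_0+2\tau,T)$, the function $Y(\xi,t)=y(\xi-Vt,t)$ solves
\[
Y_t=e^{-\Phi}(e^\Phi Y_\xi)_\xi .
\]
Write $Y=Y^1+Y^2$, where $Y^1$ has zero lateral data and $Y^2$ has zero initial data. Comparison with a supersolution gives
\[
|Y^2|\le2\|y\|_{L^\infty}e^{2V^2(t-t_0)-VL}\cosh\big(V(\xi-\xi_0)\big).
\]
On the line $x=1/2$ we have $0\le\xi-\xi_0\le L/8$, so there $|Y^2|\le2e^{-VL/2}\|y\|_{L^\infty}$.

Expand $Y^1$ in the Dirichlet eigenfunctions of $-e^{-\Phi}\partial_\xi(e^\Phi\partial_\xi)$ in $L^2(e^\Phi d\xi)$. The interval contains at most $128$ corners of $\Phi$. If $\varphi$ vanishes at these corners and at the endpoints, and $Z=e^{\Phi/2}\varphi$, then
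\[
\int e^\Phi(\varphi')^2=\int(Z')^2+\frac{V^2}4\int Z^2\ge\frac{V^2}4\int e^\Phi\varphi^2 .
\]
By the min-max principle, all eigenvalues beyond the first $128$ are at least $V^2/4$. For $t\ge t_0+\tau$, the corresponding part of $Y^1$ is bounded in $H^1_0$, hence uniformly, by
\[
\sup_{\lambda\ge V^2/4}\sqrt\lambda\,e^{-\lambda\tau}\,\|Y(t_0)\|_{L^2(e^\Phi)}\le Ve^{-V\delta/2}\|y\|_{L^\infty}.
\]
So $128$ fixed functions approximate the trace on each interval $(t_0+\tau,t_0+2\tau)$. On $(0,\tau)$ none are needed, because $Y^1=0$ when $t_0=0$. This proves \eqref{gate}.

\smallskip
\noindent\emph{Step 2. Slowly decaying data.} Let $n=2m+2$. Divide $(0,1/4)$ into consecutive equal intervals $J_1,\dots,J_n$, with midpoints $z_j$, and put $e_j=|\sin(4n\pi x)|1_{J_j}$. Let $y_j$ solve the uncontrolled equation on $(0,1/2)$, with Dirichlet conditions and datum $e_j$. Set $A_{ij}=y_j(z_i,T)$.

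Following \cite{KM}, consider $\Psi(s,t)=\det(y_j(s_i,t))$ on the simplex $0<s_1<\dots<s_n<1/2$. It solves
\[
\Psi_t-\Delta\Psi+\sum_ic(s_i,t)\,\partial_{s_i}\Psi=0
\]
and vanishes on the boundary. Its initial value is $\prod_je_j(s_j)\ge0$, so $\Psi\ge0$. On the box $J_1\times\dots\times J_n$ the drift vanishes, and comparison gives $\Psi\ge e^{-16\pi^2n^3t}\prod_je_j(s_j)$. Hence $\det A\ge e^{-16\pi^2n^3T}$.

The entries of $A$ lie in $[0,1]$, so its singular values are at most $n$. Therefore its $m+1$ largest singular values are all at least
\[
s_*=n^{-1}e^{-32\pi^2n^2T}.
\]

\smallskip
\noindent\emph{Step 3. Conclusion.} Consider the equation on $(0,1/2)$ with zero initial datum and zero value at $x=0$. The map that sends the boundary value at $x=1/2$ to the values of the solution at the points $(z_i,T)$ is a contraction for the maximum norms. Let $\mathcal F'\subset\R^n$ be the image of $\mathcal F$.

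Since $\dim\mathcal F'\le m$, there is a unit vector $\theta\in\R^n$ with $A\theta\perp\mathcal F'$ and $|A\theta|\ge s_*$. Take $y_0=\sum\theta_je_j$. If $y(T)=0$, then \eqref{gate} shows that $A\theta$ lies within Euclidean distance $2\sqrt n\,Ve^{-V\delta/2}\|y\|_{L^\infty}$ of $\mathcal F'$. Hence
\[
\|y\|_{L^\infty}\ge\frac{1}{2Vn^{3/2}}\exp\Big(\frac{V\delta}2-32\pi^2n^2T\Big).
\]
Choose $V=\kappa_0T^{-3}$. For small $T$ we have $n\le C_2VT$ with an absolute constant $C_2$, so $n^2T\le C_2^2\kappa_0V$. Fix $\kappa_0$ with $32\pi^2C_2^2\kappa_0\le\delta/4$. Then $\|y\|_{L^\infty}\ge e^{V\delta/8}$ for small $T$.

Finally, let $z$ solve the Dirichlet heat equation on $(0,1)$ with zero datum and source $h1_\omega$. Then $|z|\le C\|h\|_{L^2}$ in $Q$, and $|z_x|\le C\|h\|_{L^2}$ for $x\le3/4$. The function $y-z$ solves our equation with the source $-cz_x$. The maximum principle gives $\|y\|_{L^\infty}\le1+CV\|h\|_{L^2}$. The theorem follows with $\kappa=\kappa_0\delta/16$. \qed

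\end{document}
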